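# Sharp error bounds for quasi-random sampling of Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Marshall–Olkin algorithm turns a point set $P_n$ in the $(d+1)$-dimensional unit cube into a sample from a $d$-dimensional Archimedean copula. Cambou, Hofert and Lemieux bounded the resulting integration error for smooth functions by a multiple of $(\log n)D^*(P_n)$, under conditions on the generator and on $P_n$. We remove these conditions and determine the correct factor. It is of order $\log\log(1/D^*(P_n))$ for the Gumbel, Frank, Ali–Mikhail–Haq and Joe families and $\log(1/D^*(P_n))$ for the Clayton family, with matching lower bounds. With scrambled nets, the root mean squared error is $O(1/n)$ for all five families in every dimension. We also give two variants of the algorithm. The first samples the Clayton copula exactly and has error $O(D^*(P_n))$. The second applies to every completely monotone generator and yields points whose discrepancy with respect to the copula is at most $51(\log 2n)^2D^*(P_n)$.

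## 1 Introduction

Pricing and risk management lead to expectations of functions of $d$ dependent risks. Once the marginal quantile functions are absorbed into the integrand, such an expectation takes the form $\mathbb E[\Psi(\mathbf U)]$, where the distribution function of $\mathbf U$ is a copula $C$. A quasi-Monte Carlo (QMC) method applies a sampling transformation $\phi$ to a point set $P_n=\{\mathbf v_1,\dots,\mathbf v_n\}$ with small star discrepancy $D^*(P_n)$. Its error is
$$
\operatorname{err}(\Psi,\phi,P_n)=\Bigl|\frac1n\sum_{i=1}^n\Psi(\phi(\mathbf v_i))-\mathbb E[\Psi(\mathbf U)]\Bigr| .
$$

For Archimedean copulas, the usual choice is the transformation $\phi^{\rm MO}$ of Marshall and Olkin (1988), which first samples a positive *frailty* $V$. The composition $\Psi\circ\phi^{\rm MO}$ typically has infinite variation, so the Koksma–Hlawka inequality gives no information. The main error bound of Cambou et al. (2017, Propositions 4 and 5) states that, for smooth $\Psi$,
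$$
\operatorname{err}(\Psi,\phi^{\rm MO},P_n)\le c\,(\log n)\,D^*(P_n). \tag{1}
$$
It requires the points to keep a distance of order $1/n$ from one face of the cube. In addition, $V$ must either be integer-valued with a geometric tail, or be continuous with a polynomial tail bound and a generator $\psi$ for which $\psi'(s)+s\psi''(s)$ has at most one zero. The Joe family is excluded.

We know of no later improvement of (1). Basu and Owen (2016) give conditions under which a composition has bounded variation. Hofert et al. (2021) replace $\phi$ by a neural network and obtain rates relative to the fitted distribution. Cui et al. (2025) and Ho et al. (2025) study finite mixtures. For randomized QMC (RQMC), the closest results rest on the boundary growth condition of Owen (2006); see He et al. (2023) and Liu (2024). For singularities of the strength met here, they give the rate $1/n$ up to a factor $n^\varepsilon$ or a power of $\log n$ that grows with the dimension.

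One can also study the discrepancy $D_C^*$ of the transformed points with respect to $C$. For the conditional distribution method, Hlawka and Mück (1972) bound it by a multiple of $D^*(P_n)^{1/d}$ under a Lipschitz condition. Cambou et al. (2017, Section 4.2) ask for transformations that preserve low discrepancy. Point sets with $D_C^*=O(n^{-1}\log^{d-1/2}n)$ always exist (Aistleitner et al. 2018), but they come from balanced colorings of a much larger sample, not from a transformation of given points.

Our results are the following.

1) For every completely monotone generator and every point set, the error is at most a multiple of $D^*(P_n)\log(1/D^*(P_n))$, with a constant independent of the generator. More precisely, the factor counts the orders of magnitude shared by $V$ and an exponential variable, and the same count gives a lower bound (Theorem 1). For four of the five standard families, $\log n$ in (1) becomes $\log\log n$, and this is optimal.
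2) For the fifth family, Clayton's, the logarithm cannot be avoided with $\phi^{\rm MO}$. It disappears if the components are generated in sorted order (Proposition 1).
3) Scrambled nets give variance $O(n^{-2}\log n)$ for every generator and $O(n^{-2})$ for all five families (Theorem 2).
4) After a suitable discretization of $V$, the algorithm preserves discrepancy up to the factor $51(\log 2n)^2$, whatever the generator, dimension and point set (Theorem 3). This covers all $\Psi$ of bounded variation, for which (1) can fail (Proposition 2).

Section 2 collects the facts on quasi-random numbers that we use, and Section 3 describes the sampling algorithms. Section 4 contains the error analysis and Section 5 some open questions. The longer proofs are in the appendix.

## 2 Quasi-random numbers

### 2.1 Discrepancy

We write $\mathbf v=(v_0,\dots,v_d)$ and take $P_n\subset(0,1)^{d+1}$. This is only for convenience: points with a zero coordinate make up a fraction at most $(d+1)D^*(P_n)$ of a point set and can be moved slightly inside.

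Let $\lambda$ be Lebesgue measure and let $\mu=\frac1n\sum_i\delta_{\mathbf v_i}-\lambda$. The star discrepancy $D^*(P_n)$ is the supremum of $|\mu(B)|$ over boxes $B$ anchored at the origin. It is at least $1/(2n)$; see Niederreiter (1992). If $D^*(P_n)\le\delta$, then
$$
|\mu(I\times B)|\le2\delta,\qquad |\mu(I\times I'\times(0,1)^{d-1})|\le4\delta \tag{2}
$$
for all intervals $I,I'$ and all anchored $d$-dimensional boxes $B$, whichever endpoints are included.

For points $\mathbf u_1,\dots,\mathbf u_n\in[0,1]^d$, put
$$
D_C^*(\mathbf u_1,\dots,\mathbf u_n)=\sup_{\mathbf u\in[0,1]^d}\bigl|\tfrac1n\#\{i:\mathbf u_i\le\mathbf u\}-C(\mathbf u)\bigr| .
$$
For measurable $\Psi$ with Hardy–Krause variation $V_{\rm HK}(\Psi)$, Götz (2002) and Aistleitner and Dick (2015, Theorem 1) show that
$$
\operatorname{err}(\Psi,\phi,P_n)\le V_{\rm HK}(\Psi)\,D_C^*(\phi(P_n)). \tag{3}
$$
For Lebesgue measure this is the Koksma–Hlawka inequality.

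### 2.2 Randomized quasi-Monte Carlo

A $(t,m,d+1)$-net in base $b$ has $n=b^m$ points, exactly $b^t$ of which lie in each $b$-adic box of volume $b^{t-m}$. We randomize it by nested uniform scrambling, which gives unbiased estimators.

Let $\Pi_k$ average a function of one variable over the $b$-adic intervals of length $b^{-k}$, with $\Pi_k=0$ for $k<0$. Put $\Delta_k=\Pi_k-\Pi_{k-1}$. For $\mathbf k\in\mathbb N_0^{d+1}$, put $\Delta_{\mathbf k}=\bigotimes_j\Delta_{k_j}$ and $|\mathbf k|=\sum_jk_j$. The $\Delta_{\mathbf k}$ are mutually orthogonal projections in $L_2$ that sum to the identity. Owen (1997, 1998) shows that, for $f\in L_2$ and a scrambled net,
$$
\operatorname{Var}\Bigl(\frac1n\sum_if(\mathbf v_i)\Bigr)=\frac1n\sum_{|\mathbf k|>m-t}\Gamma_{\mathbf k}\|\Delta_{\mathbf k}f\|_2^2,\qquad 0\le\Gamma_{\mathbf k}\le b^t\Bigl(\frac{b+1}{b-1}\Bigr)^{d+1}. \tag{4}
$$
For a $(0,m,2)$-net, moreover, $\Gamma_{(k_0,k_1)}=1$ whenever $k_0,k_1\ge1$ and $k_0+k_1\ge m+2$.

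## 3 Quasi-random samples from Archimedean copulas

### 3.1 The Marshall–Olkin algorithm

Throughout, $\psi$ is a completely monotone generator. Thus $\psi(s)=\mathbb E[e^{-sV}]$ for a random variable $V\in(0,\infty)$, whose distribution and quantile functions we denote by $F$ and $F^-$. The copula is $C(\mathbf u)=\psi(\sum_j\psi^{-1}(u_j))$. If $E_1,\dots,E_d$ are standard exponential variables, independent of each other and of $V$, then $(\psi(E_j/V))_{j\le d}\sim C$. Sampling each variable by inversion gives
$$
\phi^{\rm MO}_j(\mathbf v)=\psi\Bigl(\frac{-\log v_j}{F^-(v_0)}\Bigr),\qquad j\in\{1,\dots,d\}. \tag{5}
$$

**Example 1 (The five standard families).** The following frailties can be found in Hofert (2011). In the last three rows, $l\in\{1,2,\dots\}$.

| Family | Parameter | Frailty |
|---|---|---|
| Clayton | $\theta>0$ | Gamma$(1/\theta,1)$, with $\psi(s)=(1+s)^{-1/\theta}$ |
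| Gumbel | $\theta>1$ | positive stable, with $\psi(s)=\exp(-s^{1/\theta})$ |
| Frank | $\theta>0$ | $\mathbb P(V=l)=(1-e^{-\theta})^l/(l\theta)$ |
| Ali–Mikhail–Haq | $0<\theta<1$ | $\mathbb P(V=l)=(1-\theta)\theta^{l-1}$ |
| Joe | $\theta>1$ | $\mathbb P(V=l)=\frac1{l\theta}\prod_{i=1}^{l-1}(1-\frac1{i\theta})$ |

### 3.2 Two variants

*Ordered sampling of the Clayton copula.* For $i,k\in\{1,\dots,d\}$, let
$$
a_i=v_i^{1/(i-1+1/\theta)},\qquad T_k=\sum_{i=1}^k\frac{1-a_i}{(d-i+1)\,a_1\cdots a_i}.
$$
Let $\pi$ be the $\lceil d!\,v_0\rceil$th permutation of $\{1,\dots,d\}$ in a fixed list, and put $\phi^{\rm ord}_j(\mathbf v)=(1+T_{\pi(j)})^{-1/\theta}$.

*A discretized frailty.* Fix $K\in\mathbb N$. On each interval $[e^k,e^{k+1})$, $k\in\mathbb Z$, replace the restriction of $dF$ by its $K$-point Gauss rule. This is a positive measure with $K$ atoms in the interval and the same moments of orders $0,\dots,2K-1$ (Gautschi 2004, Section 1.4). A restriction supported on at most $K$ points is left unchanged. Call the resulting distribution function $F_K$, and define $\phi^K$ by (5) with $F_K$ in place of $F$ and with $\psi$ unchanged.

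## 4 Analyzing the performance of the sampling algorithms

### 4.1 Composing the sampling method with the integrand

For $J\subseteq\{1,\dots,d\}$, let $\partial_J$ denote differentiation once in each variable indexed by $J$. We call $\Psi$ *smooth* if all derivatives $\partial_J\Psi$ and $\partial_i\partial_J\Psi$, taken in any order, are continuous and bounded on $(0,1)^d$. This includes $\Psi$ itself. We write $\|\Psi\|$ for the largest of their supremum norms.

For $0<\delta\le1/e$, define
$$
p_k=\mathbb P(k\le\log V<k+1),\qquad \mathcal W_\delta=[\log\delta,\ \log\log(1/\delta)],
$$
$$
N(\delta)=\#\{k\in\mathbb Z\cap\mathcal W_\delta:\ p_k\ge\delta\}.
$$
The window $\mathcal W_\delta$ contains $\log E_1$ with probability at least $1-2\delta$. So $N(\delta)$ counts the orders of magnitude that $V$ and $E_1$ both reach at probability level $\delta$. We always have $N(\delta)\le2\log(1/\delta)$.

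**Theorem 1 (Sharp error behavior of the Marshall–Olkin algorithm).** *Let $\psi$ be any completely monotone generator, and let $P_n$ be any point set with $D^*(P_n)\le\delta\le1/e$.*

1) *There is a constant $c_d$, depending only on $d$, such that for all smooth $\Psi$,*
$$
\operatorname{err}(\Psi,\phi^{\rm MO},P_n)\le c_d\|\Psi\|\,\delta\,\Bigl(1+N(\delta^2)+\mathbb E\min\{|\log V|,\log\tfrac1\delta\}\Bigr)\le6c_d\|\Psi\|\,\delta\log\tfrac1\delta .
$$
2) *Let $\delta\le84^{-3}$ and $\Psi(\mathbf u)=u_1$. The coordinates $v_{1,1},\dots,v_{n,1}$ can be permuted among the points so that the resulting set $P_n'$ satisfies $D^*(P_n')\le3\delta$ and*
$$
\operatorname{err}(\Psi,\phi^{\rm MO},P_n')\ge c\,\delta\,\bigl(N(\delta^{1/3})-c'\bigr),
$$
*where $c,c'>0$ depend only on $\psi$.*

The proof is in the appendix. To state its consequences, let $\omega(\delta)$ be the supremum of $\operatorname{err}(\Psi,\phi^{\rm MO},P_n)$ over all $\|\Psi\|\le1$, all $n$ and all $P_n$ with $D^*(P_n)\le\delta$.

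**Corollary 1 (Exact orders).** *As $\delta\to0$,*
$$
\omega(\delta)\asymp\begin{cases}\delta\log(1/\delta)&\text{for the Clayton family},\\ \delta\log\log(1/\delta)&\text{for the Gumbel, Frank, Ali–Mikhail–Haq and Joe families}.\end{cases}
$$
*For a general generator, $\omega(\delta)=O(\delta)$ if and only if $\log V$ is bounded.*

*Proof.* All five families have $\mathbb E|\log V|<\infty$, so it suffices to find the order of $N(\delta)$. For the Clayton family, $p_k\ge ce^{k/\theta}$ for $k<0$, whence $N(\delta)\asymp\log(1/\delta)$.

The three discrete families have $\mathbb P(V=l)\ge e^{-cl}$, and the Gumbel family has the stable tail $\mathbb P(V>s)\sim s^{-1/\theta}/\Gamma(1-1/\theta)$. In all four cases, $p_k\ge\exp(-c'e^k)$ for large $k$, so $N(\delta)\ge\log\log(1/\delta)-O(1)$.

At most $1+\log\log(1/\delta)$ nonnegative $k$ are counted. Negative $k$ occur only for the Gumbel family. There, the bound $F(s)\le e^{rs}\psi(r)$ with $r=(2s)^{-\theta/(\theta-1)}$ gives
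$$
F(s)\le\exp\bigl(-\tfrac12(2s)^{-1/(\theta-1)}\bigr), \tag{6}
$$
so $p_k\ge\delta$ forces $-k\le O(\log\log(1/\delta))$.

Finally, $N$ is bounded if $\log V$ is bounded, and $N(\delta)\to\infty$ otherwise. ∎

**Remark 1.** Since $D^*(P_n)\ge1/(2n)$, the bound (1) holds for smooth $\Psi$ with no condition on $\psi$ or $P_n$. For the last four families it holds with $\log\log n$ in place of $\log n$. Part 2) can be applied to a Hammersley set, so these orders cannot be improved even among point sets with $D^*(P_n)=O(n^{-1}\log^dn)$.

For the Clayton family, a better bound therefore requires a different transformation.

**Proposition 1 (Error behavior of ordered sampling).** *Let $C$ be a Clayton copula. Then $\phi^{\rm ord}$ maps the uniform distribution to $C$. For all $\Psi\in C^d([0,1]^d)$ and all $P_n$,*
$$
\operatorname{err}(\Psi,\phi^{\rm ord},P_n)\le c_{d,\theta}\|\Psi\|_{C^d}\,D^*(P_n).
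$$

*Proof.* By Rényi (1953), the $k$th smallest of $E_1,\dots,E_d$ equals $\sum_{i\le k}E_i'/(d-i+1)$. Here the $E_i'$ are independent standard exponential variables, independent of the uniformly distributed ranks. Let $S_i=V+E_1'+\dots+E_i'$. By beta–gamma independence, the ratios $a_i=S_{i-1}/S_i$ are independent Beta$(i-1+1/\theta,1)$ variables. Since $E_i'/V=(1-a_i)/(a_1\cdots a_i)$, the first claim follows.

Next, $(1+T_k)^{-1/\theta}=(a_1\cdots a_k)^{1/\theta}Q_k^{-1/\theta}$, where
$$
Q_k=a_1\cdots a_k+\sum_{i=1}^k\frac{(1-a_i)\,a_{i+1}\cdots a_k}{d-i+1}.
$$
Without the denominators this expression telescopes to 1, so $Q_k\ge1/d$. Substitute $v_i=s_i^\rho$, with $\rho$ so large that $a_i$ and $a_i^{1/\theta}$ are $C^d$ functions of $s_i\in[0,1]$. For each fixed $\pi$, the function $\Psi\circ\phi^{\rm ord}$ is then $C^d$ in $\mathbf s\in[0,1]^d$, with norm $O(\|\Psi\|_{C^d})$. Its Hardy–Krause variation has the same bound and is unaffected by the substitution. In $v_0$, the function is piecewise constant with $d!$ pieces. Hence $V_{\rm HK}(\Psi\circ\phi^{\rm ord})\le c_{d,\theta}\|\Psi\|_{C^d}$, and the Koksma–Hlawka inequality applies. ∎

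Similar products of powers occur in the maps onto the simplex that Basu and Owen (2016, Section 6) show to have bounded variation.

We now turn to RQMC, where no change of algorithm is needed.

**Theorem 2 (Variance for scrambled nets).** *Let $\Psi$ be smooth, and let $\hat\mu_n$ be the average of $\Psi\circ\phi^{\rm MO}$ over a scrambled $(t,m,d+1)$-net in base $b$, with $n=b^m\ge3$.*

1) *For every completely monotone generator, $\operatorname{Var}(\hat\mu_n)\le c_{b,t,d}\|\Psi\|^2\,n^{-2}\log n$.*
2) *Suppose that $\mathbb E|\log V|<\infty$ and that $s^{-\alpha}F(s)$ is nondecreasing near $0$ for some $\alpha>0$. Then $\operatorname{Var}(\hat\mu_n)\le c_{b,t,d,\psi}\|\Psi\|^2\,n^{-2}$.*
3) *Let $C$ be a Clayton copula and $\Psi(\mathbf u)=u_1$. If the coordinates $(v_0,v_1)$ form $(0,m,2)$-nets, as they do for Sobol' points, then $\liminf_{m\to\infty}n^2\operatorname{Var}(\hat\mu_n)>0$.*

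The proof is in the appendix.

**Remark 2.** Part 2) covers all five families. In the discrete cases, $F$ vanishes near 0. For the Clayton family, $sF'(s)/F(s)\ge e^{-s}/\theta$. Stable laws are unimodal (Yamazato 1978), and (6) shows that the mode is positive. So for the Gumbel family $F$ is convex near 0, and one can take $\alpha=1$.

### 4.2 A word of caution

Our definition of smoothness involves derivatives of order $d+1$, whereas (1) is stated with derivatives up to order $d$. For continuous $V$ the extra order is necessary, and the hypothesis of Cambou et al. (2017, Proposition 4) should be read with $d+1$ in place of $d$. Their result for discrete $V$ does not need it.

**Proposition 2 (Derivatives of order $d$ do not suffice).** *Suppose that $F$ has a positive $C^1$ density on some interval, as in the Clayton and Gumbel families. Then there are $\Psi\in C^d([0,1]^d)$ and, for infinitely many $n$, point sets $P_n$ with all $v_{i,0}\in[\frac1{8n},1-\frac1{8n}]$, such that*
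$$
\operatorname{err}(\Psi,\phi^{\rm MO},P_n)\ge n^{1/(4d+4)}D^*(P_n).
$$

The proof is in the appendix. Such a $\Psi$ has bounded variation. By (3), $\phi^{\rm MO}$ can therefore inflate the discrepancy by a power of $n$.

### 4.3 Transforming the point set

Discretizing the frailty prevents this loss. The reason is that the preimage of a box under $\phi^K$ is a staircase in which only a few steps matter. Gauss rules on geometrically growing intervals are a known way to approximate Laplace transforms by short exponential sums; see Jiang et al. (2017) and, for general measures on one interval, Koyama (2023).

**Theorem 3 (Copula discrepancy with a discretized frailty).** *For every completely monotone generator, every $d$ and $K$, and every $P_n$ with $D^*(P_n)\le\delta\le1/e$,*
$$
D_C^*(\phi^K(P_n))\le(3/4)^K+10K\,\delta\log(1/\delta).
$$
*In particular, if $K=\lceil4\log2n\rceil$, then for every $P_n$ and every measurable $\Psi$ of bounded variation,*
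$$
D_C^*(\phi^K(P_n))\le51(\log2n)^2D^*(P_n),
$$
$$
\operatorname{err}(\Psi,\phi^K,P_n)\le51\,V_{\rm HK}(\Psi)(\log2n)^2D^*(P_n).
$$

*Proof.* Let $\psi_K$ be the Laplace transform of $F_K$, and fix $s>0$. On $[a,ea]$ with $a=e^k$, expand $r\mapsto e^{-sr}$ about the midpoint up to degree $2K-1$. The remainder lies between 0 and
$$
\Bigl(\frac{e-1}2\Bigr)^{2K}\frac{(sa)^{2K}e^{-sa}}{(2K)!}\le(3/4)^K .
$$
The Taylor polynomial has the same integral over $[a,ea)$ under $F$ and $F_K$. The two integrals of $e^{-sr}$ therefore differ by at most $p_k(3/4)^K$. Summing over $k$ gives $|\psi_K(s)-\psi(s)|\le(3/4)^K$.

Now take $\mathbf u\in(0,1]^d$ with $\mathbf u\ne\mathbf 1$, the other cases being trivial. Put $s_j=\psi^{-1}(u_j)$, $s=\sum_js_j$ and $L=\log(1/\delta)$. The anchored boxes $B(\tau)=\prod_j[0,e^{-\tau s_j/s}]$ decrease in $\tau$ and have volume $e^{-\tau}$. With $\tau(v_0)=sF_K^-(v_0)$,
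$$
S=\{\mathbf v:\phi^K(\mathbf v)\le\mathbf u\}=\{\mathbf v:(v_1,\dots,v_d)\in B(\tau(v_0))\}.
$$
Since $\lambda(S)=\psi_K(s)$ and $C(\mathbf u)=\psi(s)$, it remains to bound $|\mu(S)|$. We split $S$ into three parts.

- The part with $\tau(v_0)<\delta$ lies between the anchored boxes $I\times B(\delta)$ and $I\times B(0)$, where $I=\{v_0:\tau(v_0)<\delta\}$. Their volumes differ by at most $\delta$, so this part contributes at most $2\delta$.
- The part with $\tau(v_0)>L$ lies in the anchored box $(0,1)\times B(L)$, of volume $\delta$. It contributes at most $2\delta$.
- On the remaining part, $\log F_K^-(v_0)$ ranges over an interval of length $L+\log L$. This interval meets at most $L+\log L+2\le3L$ of the intervals $[k,k+1)$, so at most $3KL$ atoms of $F_K$ occur. By (2), each contributes at most $2\delta$.

Hence $|\mu(S)|\le4\delta+6KL\delta\le10KL\delta$, which proves the first claim.

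The second claim is trivial if $D^*(P_n)>1/e$. Otherwise take $\delta=D^*(P_n)$, and note that $1\le L\le\log2n$, $K\le5\log2n$ and $(3/4)^K\le1/(2n)\le\delta$. The last claim follows from (3). ∎

## 5 Conclusion and discussion

The Marshall–Olkin algorithm loses a multiple of $D^*(P_n)$ for each order of magnitude at which the frailty meets the exponential variables. This gives the exact worst-case order for the five standard families. For these families, scrambling yields a root mean squared error of $O(1/n)$ with no logarithmic factor. Discretizing the frailty extends the deterministic bound to discontinuous integrands, at the price of a second logarithm and a transformation that depends on $n$.

Several questions remain. We do not know whether the power 2 in Theorem 3 is optimal. The constants in Theorems 1 and 2 and Proposition 1 grow quickly with $d$, and we have not compared the three transformations numerically. Finally, all our integrands are bounded, so unbounded payoffs would need a further truncation argument.

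## Appendix: Proofs

We normalize $\|\Psi\|=1$ and pass to logarithmic coordinates:
$$
Y=\log V,\qquad y(v)=\log F^-(v),\qquad x(v)=\log(-\log v),\qquad g(z)=\psi(e^z).
$$
The function $y$ is nondecreasing, and $x$ and $g$ are strictly decreasing. With $G(y,\mathbf x)=\Psi(g(x_1-y),\dots,g(x_d-y))$, we have
$$
f(\mathbf v):=\Psi(\phi^{\rm MO}(\mathbf v))=G(y(v_0),x(v_1),\dots,x(v_d)).
$$

Let $\kappa(z)=(1+e^z)\exp(z-e^z)$ and $w(z)=\mathbb E[\kappa(z+Y)]$. We have $\kappa\le e^{-1}+4e^{-2}<1$, $\int\kappa=2$ and $c_0:=\int|z|\kappa(z)\,dz<\infty$. Hence, for $s\in(0,\infty]$,
$$
0\le w\le1,\qquad\int w=2,\qquad\int\min\{|z|,s\}\,w(z)\,dz\le c_0+2\,\mathbb E\min\{|Y|,s\}. \tag{7}
$$
Differentiating $g(z)=\mathbb E[\exp(-e^{z+Y})]$ gives $|g'|\le w$ and $|g''|\le w$. By the chain rule, for $J\neq\emptyset$,
$$
|\partial_yG|\le\sum_{j=1}^dw(x_j-y),\qquad|\partial_JG|\le\prod_{j\in J}w(x_j-y),\qquad|\partial_y\partial_JG|\le2d\prod_{j\in J}w(x_j-y). \tag{8}
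$$

Given $\delta\le1/e$, put $L=\log(1/\delta)$ and $\mathcal W=\mathcal W_\delta=[-L,\log L]$. Let $\bar x(v)$ be the point of $\mathcal W$ nearest to $x(v)$, and define $\bar f$ like $f$ with $\bar x$ in place of $x$. Then $f=\bar f$ outside the $2d$ slabs $\{v_j<\delta\}$ and $\{v_j>e^{-\delta}\}$, $j\ge1$, each of volume at most $\delta$.

Truncations of this kind go back to Sobol' (1973); see also Hartinger et al. (2004) and Owen (2006). Splitting the cube according to the value of $V$, as we do below and did in Theorem 3, is the device of Cambou et al. (2017, Proposition 5).

### Proof of Theorem 1

**Part 1).** Here $\lesssim$ hides constants depending only on $d$. We must bound $|\int f\,d\mu|$. The total variation measure of $\mu$ satisfies $|\mu|(S)\le2\lambda(S)+|\mu(S)|$. Each of the $2d$ slabs therefore has $|\mu|$-measure at most $3\delta$, and $|\int(f-\bar f)\,d\mu|\le12d\delta$.

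The function $f_0(v_0)=G(y(v_0),-L,\dots,-L)$ has variation at most $2d$ by (7) and (8). Koksma's inequality gives $|\int f_0\,d\mu|\le2d\delta$.

It remains to treat $R=\bar f-f_0$, which satisfies $|R|\le2$. By the fundamental theorem of calculus,
$$
R(\mathbf v)=\sum_{J\ne\emptyset}\int_{\mathcal W^J}\partial_JG(y(v_0),\mathbf s)\prod_{j\in J}\mathbf 1\{v_j\le\exp(-e^{s_j})\}\,d\mathbf s_J, \tag{9}
$$
where $s_j=-L$ for $j\notin J$.

Let $I_k=\{v_0:k\le y(v_0)<k+1\}$, an interval of length $p_k$, and let $S_k=I_k\times(0,1)^d$. For $h\in C^1$ and $v_0\in I_k$,
$$
h(y(v_0))=h(k)+\int_k^{k+1}h'(\zeta)\,\mathbf 1\{y(v_0)>\zeta\}\,d\zeta .
$$
The sets $\{v_0\in I_k:y(v_0)>\zeta\}$ are intervals. So (2) gives, for every anchored box $B$,
$$
\Bigl|\int_{I_k\times B}h(y(v_0))\,d\mu\Bigr|\le2\delta\Bigl(|h(k)|+\int_k^{k+1}|h'|\Bigr)\le2\delta\int_k^{k+1}(|h|+2|h'|).
$$
Apply this in (9) with $h=\partial_JG(\cdot,\mathbf s)$. Put $\bar w(y)=\int_{\mathcal W}w(s-y)\,ds$, which is at most 2. By (8),
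$$
\Bigl|\int_{S_k}R\,d\mu\Bigr|\lesssim\delta\sum_{J\ne\emptyset}\int_k^{k+1}\bar w(y)^{|J|}\,dy\lesssim\delta\int_k^{k+1}\bar w(y)\,dy. \tag{10}
$$
We sum over $k\in\mathbb Z$ in three groups.

*Case 1: $k\in\mathcal W$ and $p_k\ge\delta^2$.* There are at most $N(\delta^2)$ such $k$. By (10), each contributes $\lesssim\delta$.

*Case 2: $k\in\mathcal W$ and $p_k<\delta^2$.* These $k$ form at most $N(\delta^2)+1$ runs of consecutive integers. The union of the $I_k$ over a run is an interval of length at most $2L\delta^2\le\delta$. The corresponding slab has $|\mu|$-measure at most $4\delta$, so each run contributes at most $8\delta$.

*Case 3: $k\notin\mathcal W$.* With at most one exception, the intervals $[k,k+1)$ are disjoint from $\mathcal W$. Since $\mathcal W$ has length $|\mathcal W|\le2L$, (7) gives
$$
\int_{y\notin\mathcal W}\bar w(y)\,dy=\int\min\{|z|,|\mathcal W|\}\,w(z)\,dz\lesssim1+\mathbb E\min\{|Y|,L\}.
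$$
By (10), these $k$ together contribute $\lesssim\delta(1+\mathbb E\min\{|Y|,L\})$.

This proves the first inequality. The second follows from $N(\delta^2)\le4L$ and $L\ge1$.

**Part 2).** Now $f(\mathbf v)=g(x(v_1)-y(v_0))$. Put $\gamma=g(0)-g(1)>0$ and $\varepsilon=\delta^{1/3}$. Choose $h$ with $\mathbb P(|Y|\le h)\ge1/2$. Since $g$ has limits at $\pm\infty$, there is an integer $k_0\ge1$ such that
$$
g(k-1-h)-g(k+3+h)\le\gamma/2\qquad\text{for }|k|\ge k_0 .
$$
Among the integers counted by $N(\varepsilon)$, keep those with $|k|\ge k_0$ and $k+2\in\mathcal W_\varepsilon$. Of these, keep a largest residue class modulo 5. The resulting set $\mathcal K$ has at least $(N(\varepsilon)-2k_0-2)/5$ elements. For $k\in\mathcal K$, define
$$
A_k=\{\mathbf v:v_0\in I_k,\ x(v_1)\in[k-1,k]\},\qquad B_k=\{\mathbf v:|y(v_0)|\le h,\ x(v_1)\in[k+2,k+3]\}.
$$
These sets are pairwise disjoint.

The interval $\{v:x(v)\in[l,l+1]\}$ has length $e^{-e^l}(1-e^{-(e-1)e^l})$. This is at least $e^l/5$ for $l\le0$ and at least $e^{-e^l}/2$ for $l\ge0$. In particular it is at least $\varepsilon/14$ for $l=k-1$ and $l=k+2$. Hence $A_k$ and $B_k$ have volume at least $\varepsilon^2/14\ge6\delta$. By (2), each contains at least $2\delta n$ points of $P_n$. Also $2\delta n\ge\lceil\delta n\rceil$, because $\delta n\ge1/2$.

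For each $k\in\mathcal K$, pair $\lceil\delta n\rceil$ points of $A_k$ with as many points of $B_k$, and exchange the coordinate $v_1$ within each pair. Call the new set $P_n''$.

An exchange alters the count of an anchored box $[\mathbf 0,\mathbf z)$ by at most one, and only if $z_1$ separates the two exchanged values. The intervals $[k-1,k+3]$, $k\in\mathcal K$, are disjoint, so for a given box this concerns at most one $k$. Therefore $D^*(P_n'')\le\delta+\lceil\delta n\rceil/n\le3\delta$.

At the point from $A_k$, an exchange changes $f$ from at least $g(0)$ to at most $g(1)$. At the point from $B_k$, it changes $f$ by at most $\gamma/2$. The averages of $f$ over $P_n$ and $P_n''$ thus differ by at least $\gamma\delta|\mathcal K|/2$. One of the two sets has error at least $\gamma\delta|\mathcal K|/4$, and we take it as $P_n'$. ∎

### Proof of Theorem 2

Here $\lesssim$ hides constants depending on $b,t,d$, and in Step 3 also on $\psi$. Put $M=m-t$ and
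$$
\mathcal T(f)=b^M\sum_{|\mathbf k|>M}\|\Delta_{\mathbf k}f\|_2^2 .
$$
By (4), $\operatorname{Var}(\hat\mu_n)\lesssim n^{-2}\mathcal T(f)$, and $\mathcal T^{1/2}$ is a seminorm. Define $\bar f$ with $\delta=1/n$. Then $\mathcal T(f-\bar f)\le n\|f-\bar f\|_2^2\le8d$, so it suffices to bound $\mathcal T(\bar f)$. For nondecreasing $\eta:(0,1)\to\mathbb R$, write
$$
f_\eta(\mathbf v)=G(\eta(v_0),\bar x(v_1),\dots,\bar x(v_d)),
$$
so that $\bar f=f_y$.

**Step 1: a weighted bound on the components.** Let $r(v)=\min\{v,1-v\}$ and $\ell(v)=-\log_br(v)$. Let $\xi$ be bounded and locally Lipschitz on $(0,1)$. For an interval $I$ with midpoint $c$, Hardy's inequality gives
$$
\int_I(\xi(v)-\xi(c))^2\,dv\le4\int_I\operatorname{dist}(v,\partial I)^2\,\xi'(v)^2\,dv .
$$
Sum this over the $b$-adic intervals of length $b^{1-k}$, $k\ge1$, and use $\|\Delta_k\xi\|_2\le\|\xi-\Pi_{k-1}\xi\|_2$. We obtain
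$$
b^k\|\Delta_k\xi\|_2^2\le4b^2\int b^k\min\{b^{-k},r(v)\}^2\xi'(v)^2\,dv=4b^2\int b^{-|k-\ell(v)|}\,r(v)\,\xi'(v)^2\,dv .
$$
For a function $\xi$ of several variables and an index $\mathbf k$ with support $J$, apply this in each variable of $J$ in turn, and use that $\Delta_0$ is a contraction in the others:
$$
b^{|\mathbf k|}\|\Delta_{\mathbf k}\xi\|_2^2\lesssim\int(\partial_J\xi)^2\prod_{j\in J}b^{-|k_j-\ell(v_j)|}\,r(v_j)\,d\mathbf v. \tag{11}
$$
We use (11) only for $G$ or $\partial_yG$, composed with maps of one variable that are locally Lipschitz for $j\in J$. By (8), differentiation in one variable then commutes with averaging in the others.

Since $|x'(v)|=1/(v\log(1/v))$, we have
$$
r(v)|x'(v)|\le2\min\{1,e^{-x(v)}\}. \tag{12}
$$
For $\mathbf l\in\mathbb N_0^d$, let $A_{\mathbf l}(y)=\Delta_{\mathbf l}\,G(y,\bar x(\cdot),\dots,\bar x(\cdot))$. This is a $C^1$ curve in $L_2((0,1)^d)$. Put
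$$
\tilde w(y)=\int_{\mathcal W}\min\{1,e^{-s}\}\,w(s-y)\,ds\le2 .
$$
Apply (11) to $G$ and to $\partial_yG$ at fixed $y$. Using (8), (12), $w\le1$ and $\sum_kb^{-|k-\ell|}\le4$, we get
$$
\sum_{\mathbf l\ne\mathbf 0}b^{|\mathbf l|}\bigl(\|A_{\mathbf l}(y)\|_2^2+\|A_{\mathbf l}'(y)\|_2^2\bigr)\lesssim\sum_{J\ne\emptyset}\tilde w(y)^{|J|}\lesssim\tilde w(y). \tag{13}
$$

**Step 2: an arbitrary frailty.** Let $\eta\ge y_0$, where $y_0\in\mathbb Z\cup\{-\infty\}$. We claim that
$$
\mathcal T(f_\eta)\lesssim1+\int_{y_0}^\infty\tilde w(y)\,dy. \tag{14}
$$
First, for a bounded $C^1$ curve $A$ in a Hilbert space and an integer $q\ge0$,
$$
b^q\|(\mathrm{Id}-\Pi_q)(A\circ\eta)\|_2^2\le5\int_{y_0}^\infty(\|A\|^2+\|A'\|^2). \tag{15}
$$
Indeed, the left side is the sum of the variances of $A\circ\eta$ under the uniform distributions on the open $b$-adic intervals $I$ of length $b^{-q}$. There are two kinds of intervals.

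- If $\eta(I)$ lies in a single $[k,k+1)$, then by the Cauchy–Schwarz inequality the variance is at most the integral of $\|A'\|^2$ over the convex hull of $\eta(I)$. These hulls have disjoint interiors.
- Otherwise, bound the variance by the sum of $\sup_{[k,k+1]}\|A\|^2$ over those $k$ for which $[k,k+1)$ meets $\eta(I)$. Each supremum is at most $2\int_k^{k+1}(\|A\|^2+\|A'\|^2)$. Since $\eta$ is monotone, each $k$ occurs for at most two such $I$.

This proves (15). Now, by orthogonality,
$$
\mathcal T(f_\eta)=b^M\sum_{\mathbf l\in\mathbb N_0^d}\|(\mathrm{Id}-\Pi_{M-|\mathbf l|})(A_{\mathbf l}\circ\eta)\|_2^2 .
$$
The term $\mathbf l=\mathbf 0$ is at most the squared variation of the scalar function $A_{\mathbf 0}\circ\eta$, hence at most $4d^2$. The terms with $|\mathbf l|>M$ sum to $\lesssim1$ by (13). For $1\le|\mathbf l|\le M$, use (15) with $q=M-|\mathbf l|$, and then (13). This proves (14).

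Taking $\eta=y$ and $y_0=-\infty$ proves part 1), since
$$
\int\tilde w=2\int_{\mathcal W}\min\{1,e^{-s}\}\,ds\le2(1+\log n).
$$
If instead $y_0$ is finite and $\mathbb E|Y|<\infty$, then by (7),
$$
\int_{y_0}^\infty\tilde w\le\int w(z)\int_{y_0+z}^\infty\min\{1,e^{-s}\}\,ds\,dz\le\int w(z)(1+|y_0|+|z|)\,dz<\infty, \tag{16}
$$
and this bound does not depend on $n$.

**Step 3: the left tail.** Assume the hypotheses of part 2). Choose an integer $y_0$ such that $F(e^{y_0})\le1/2$ and $s^{-\alpha}F(s)$ is nondecreasing on $(0,e^{y_0}]$. With $\eta=\min\{y,y_0\}$,
$$
\bar f=f_\eta+f_{\max\{y,y_0\}}-f_{y_0}.
$$
The last two terms have $\mathcal T\lesssim1$ by (14) and (16). It remains to treat $f_\eta$.

Let $v<v'$ and $s'=F^-(v)(v'/v)^{1/\alpha}$. If $s'\le e^{y_0}$, then $F(s')\ge F(F^-(v))\,v'/v\ge v'$, so $y(v')\le\log s'$. If $s'>e^{y_0}$, then $\eta(v')\le y_0<\log s'$. It follows that $\eta(v')-\eta(v)\le\alpha^{-1}\log(v'/v)$ when $y(v)<y_0$, and otherwise this difference is zero. Thus $\eta$ is locally Lipschitz with $0\le v\eta'(v)\le1/\alpha$. It is constant on $(1/2,1)$.

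We sort the indices $\mathbf k$ in $\mathcal T(f_\eta)$ by their support $J$. Supports not containing 0 contribute $\lesssim1$ by (13). By (11) and (8), the support $\{0\}$ contributes $\lesssim\sup_{\mathbf x}\int(\partial_yG)^2\,dy\lesssim1$.

Now let $J=\{0\}\cup J'$ with $\emptyset\neq J'\subseteq\{1,\dots,d\}$, and write $\ell_j=\ell(v_j)$. For $|\mathbf k|>M$ we have $|M-\sum_J\ell_j|\le|\mathbf k|-M+\sum_J|k_j-\ell_j|$. Summing over such $\mathbf k$ with support $J$,
$$
\sum_{\mathbf k}b^{M-|\mathbf k|}\prod_{j\in J}b^{-|k_j-\ell_j|}\le b^{-|M-\sum_J\ell_j|/2}\sum_{\mathbf k}\prod_{j\in J}b^{-|k_j-\ell_j|/2}\lesssim b^{-|M-\sum_J\ell_j|/2}.
$$
By (8), (12) and the bound on $\eta'$,
$$
(\partial_Jf_\eta)^2\prod_{j\in J}r(v_j)\lesssim\eta'(v_0)\prod_{j\in J'}w(x(v_j)-\eta(v_0))\,|x'(v_j)| .
$$
Insert both estimates into (11) and substitute $z_j=x(v_j)-\eta(v_0)$. The contribution of $J$ is then
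$$
\lesssim\int_{\mathbb R^{J'}}\prod_{j\in J'}w(z_j)\int_0^{1/2}b^{-|M-H(v_0)|/2}\,\eta'(v_0)\,dv_0\,d\mathbf z, \tag{17}
$$
where $H(v_0)=\ell(v_0)+\sum_{j\in J'}\ell\bigl(\exp(-e^{\eta(v_0)+z_j})\bigr)$.

Let $Z=\max_j|z_j|$. The set where $\eta(v_0)>-1-Z$ contributes at most $|y_0|+1+Z$ to the inner integral. On the complementary interval, $\exp(-e^{\eta(v_0)+z_j})>1/2$ for all $j$, so each term of $H$ is nonincreasing in $v_0$. As a function of $\sigma=\ell(v_0)$, $H$ therefore increases with slope at least 1 there. Since $\eta'(v_0)\,dv_0\le\alpha^{-1}\log b\,|d\sigma|$, this interval contributes at most
$$
\alpha^{-1}\log b\int_{\mathbb R}b^{-|\sigma|/2}\,d\sigma=4/\alpha .
$$
By (7) and $\mathbb E|Y|<\infty$, (17) is bounded independently of $n$. This proves part 2).

**Step 4: the lower bound.** Here $f$ depends only on $(v_0,v_1)$. Let $m_0=\lfloor m/(1+\theta)\rfloor$ and $m_1=m-m_0$. Rescale a corner cell of area $1/n$ by setting $f^{(m)}(s_0,s_1)=f(b^{-m_0}s_0,1-b^{-m_1}s_1)$. In (4), keep only the terms with $k_0>m_0$ and $k_1>m_1$, for which $\Gamma_{\mathbf k}=1$. Restricting the norm to the corner cell gives
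$$
n^2\operatorname{Var}(\hat\mu_n)\ge n\|(\mathrm{Id}-\Pi_{m_0})\otimes(\mathrm{Id}-\Pi_{m_1})f\|_2^2\ge\|(\mathrm{Id}-\Pi_0)\otimes(\mathrm{Id}-\Pi_0)f^{(m)}\|_2^2 .
$$
We have $F^-(v)\sim(\Gamma(1+1/\theta)v)^\theta$ as $v\to0$, and $\theta m_0-m_1$ is bounded. So every subsequence of $(f^{(m)})$ has a further subsequence that converges boundedly to $\psi(cs_1s_0^{-\theta})$, for some $c\in(0,\infty)$.

The last norm vanishes only for functions of the form $h_0(s_0)+h_1(s_1)$. The limit is not of this form, because it depends on $s_0$ and yet tends to 1 as $s_1\to0$ for every $s_0$. This proves part 3). ∎

### Proof of Proposition 2

Choose a closed cube $Q\subset(0,1)^{d+1}$ on which $y(v_0)$ is $C^2$ with $y'>0$. Choose an infinitely differentiable $\chi:(0,1)^d\to[0,1]$ with compact support that equals 1 on $\phi^{\rm MO}(Q)$. For $\nu\in\mathbb N$, put
$$
\Psi_\nu(\mathbf u)=\nu^{-d}\chi(\mathbf u)\cos\Bigl(\nu\sum_{j=1}^dg^{-1}(u_j)\Bigr),\qquad\Theta(\mathbf v)=\sum_{j=1}^dx(v_j)-d\,y(v_0).
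$$
The $\Psi_\nu$ are bounded in $C^d([0,1]^d)$, and $\Psi_\nu\circ\phi^{\rm MO}=\nu^{-d}\cos(\nu\Theta)$ on $Q$.

For any box $B$, the integral $\int_{B\cap Q}e^{i\nu\Theta}$ is a product of $d+1$ one-dimensional integrals. Integration by parts shows that each is $O(1/\nu)$, uniformly in $B$. Hence the probability density
$$
q_\nu=1+\tfrac12\Bigl(\mathbf 1_Q\cos(\nu\Theta)-\int_Q\cos(\nu\Theta)\Bigr)\in[0,2]
$$
satisfies
$$
\sup_B\Bigl|\int_B(q_\nu-1)\Bigr|=O(\nu^{-d-1}),\qquad\int(\Psi_\nu\circ\phi^{\rm MO})(q_\nu-1)=\nu^{-d}\bigl(\tfrac14\lambda(Q)+o(1)\bigr).
$$

Draw $n=\nu^{2d+2}$ independent points from $q_\nu$, and consider three events.

- With probability at least $9/10$, the empirical distribution function is uniformly within $cn^{-1/2}$ of the true one, where $c$ depends only on $d$ (Kiefer 1961).
- With probability at least $15/16$, the average of $\Psi_\nu\circ\phi^{\rm MO}$ is within $4\nu^{-d}n^{-1/2}$ of its mean, by Chebyshev's inequality.
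- With probability at least $1/2$, all $v_{i,0}$ lie in $[\frac1{8n},1-\frac1{8n}]$, since $q_\nu\le2$.

Fix a realization $P_n$ in all three events. Then $D^*(P_n)=O(\nu^{-d-1})$, while $\operatorname{err}(\Psi_\nu,\phi^{\rm MO},P_n)\ge\nu^{-d}\lambda(Q)/8$ for large $\nu$. The signed errors divided by $\nu^{1/2}D^*(P_n)$ are therefore linear functionals on $C^d([0,1]^d)$ with unbounded norms. By the uniform boundedness principle, they are unbounded at some $\Psi$. Since $\nu^{1/2}=n^{1/(4d+4)}$, the claim follows. ∎
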